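# GLOBAL DOMINANCE OF GREEDY-PROMPT FLOWS WITHOUT STEERING REGULARITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In reinforcement learning with verifiable rewards (RLVR), the normalized greedy flow follows the prompt with the largest projection onto the population gradient, rescaled to have no instantaneous advantage. It is known to dominate vanilla gradient flow under structural assumptions that make its orthogonal motion favorable at every visited parameter. We prove dominance without those assumptions. For smooth objectives satisfying a Polyak–Łojasiewicz (PL) inequality, almost every vanilla trajectory with a generic limit ends in an open valley. From any point of this valley, normalized greedy dominates at all times *if and only if* one inner product is nonnegative at the starting point. Otherwise the learning curves cross exactly once. In both cases, the ratio of the optimality gaps decays exponentially. If the maximizer is unique, the exponential separation holds from almost every initialization. Finally, in a high-dimensional quadratic model, we prove dominance from a random start at all times beyond a vanishing window, and trace the gain to Jensen's inequality.

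## 1 INTRODUCTION

RLVR maximizes an average $J(\theta)=\mathbb E_{x\sim d_0}[J_x(\theta)]$ of single-prompt returns. Anonymous [2026] proposed following only the prompt $x^*$ that maximizes $\langle\nabla J_x,\nabla J\rangle$. Write $W=|\nabla J|^2$ and decompose the selected gradient as $\rho\nabla J+\nabla J_{x^*,\perp}$. Dividing by $\rho$ gives the *normalized greedy flow* $\theta^{(i)}$. At any given parameter, it improves $J$ exactly as fast as the vanilla flow $\theta^{(e)}$. Its practical version nevertheless stays ahead in their language-model experiments.

Their main theorem establishes $J(\theta^{(i)}_t)\ge J(\theta^{(e)}_t)$ throughout the training horizon. Besides smoothness and a PL inequality, it assumes level-speed regularity, projection–steering regularity, and a minimal improvement ratio. The last two, together with a margin condition, force

$$S(\theta):=\langle\nabla W(\theta),\nabla J_{x^*,\perp}(\theta)\rangle>0\tag{1}$$

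on the whole region considered (their Eqs. 83–84). Favorable steering is thus a hypothesis, and its origin is left open. The hypothesis is also restrictive. It cannot hold on an entire compact regular level set of $J$, because $\nabla W$ is parallel to $\nabla J$ where $W$ is largest. Two questions follow: (1) how much of this structure does dominance need, and (2) why should an orthogonal component help when the selection rule never examines it?

Our answer rests on a property of the baseline. Vanilla flow drifts toward the direction in which progress is slowest. Any sustained departure from that direction helps, and generic prompts force the greedy flow to depart. We make three contributions.

- **An exact criterion for global dominance.** For starts in the valley that vanilla flow enters, Thm. 1 replaces the three structural assumptions by the single inequality $S(\theta_0)\ge0$, which is necessary and sufficient. It also strengthens the ordering to an exponential separation on $[0,\infty)$. Manifolds of maximizers are allowed.
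- **Acceleration from almost every start.** For a unique generic maximizer, Thm. 2 gives an explicit convergence exponent strictly above the vanilla exponent, with no sign condition. Two prompts can already yield a speedup of half the condition number.
- **An origin for orthogonal steering.** When the prompt covariance is randomly oriented relative to the Hessian, Thm. 3 derives dominance along the trajectory from a random start.

## 2 PRELIMINARIES

**Setting and Related Work.** We follow Anonymous [2026] in using exact expectations and a common learning-rate clock. Theirs is the closest result, and the only trajectory-wide comparison of these flows that we know. App. A discusses gradient-based selection [Yang et al., 2026; Fan et al., 2026; Chen et al., 2026] and credits the ideas we borrow from nonreversible dynamics [Hwang et al., 1993], nonlinear eigenproblems [Hynd & Lindgren, 2017], and free probability [Biane, 1998]. Vector norms are Euclidean.

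## 3 GREEDY DYNAMICS NEAR A MAXIMIZER

**The Three Flows.** Let $g=\nabla J$, let $\Delta=J^*-J$ be the optimality gap, and let

$$H=\max_x\langle\nabla J_x,g\rangle=\rho W\ge W.$$

A *winning mixture* $b$ is a convex combination of prompt gradients that attain $H$. The vanilla, raw greedy, and normalized greedy trajectories are absolutely continuous curves satisfying, almost everywhere,

$$\dot\theta^{(e)}=g,\qquad \dot\theta^{(g)}=b,\qquad \dot\theta^{(i)}=\frac WH\,b.\tag{2}$$

Mixtures account for rapid switching between tied prompts. Every solution considered by Anonymous [2026] satisfies (2). We do not assume uniqueness, and our bounds hold for every trajectory.

Both $\theta^{(e)}$ and $\theta^{(i)}$ satisfy $\dot\Delta=-W$. Hence

$$\Delta(\theta_t)=\Delta(\theta_0)\exp\Big(-2\int_0^tQ(\theta_s)\,ds\Big),\qquad Q=\frac{W}{2\Delta}.\tag{3}$$

**The Local Geometry.** At a maximizer $\theta^*$, put $A=-\nabla^2J(\theta^*)$. Let $\mathcal R$ be its range, $\Pi$ the orthogonal projection onto $\mathcal R$, $A^+$ its pseudoinverse, and $\lambda_1\le\lambda_2\le\cdots$ its positive eigenvalues. Set $b_x=\Pi\nabla J_x(\theta^*)$ and $K=\operatorname{conv}\{b_x\}$. The $b_x$ have mean zero under $d_0$. For unit $u\in\mathcal R$, define

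$$h(u)=\max_x\langle b_x,u\rangle,\qquad q(u)=\frac1{\langle u,A^+u\rangle},\qquad \mathcal N=\{u:\ h(u)q(u)A^+u\in K\}.$$

Thus $u\in\mathcal N$ when, to leading order, some projected winning mixture is a multiple of the Newton direction. The relevant exponents are

$$\gamma_-=\min_{\mathcal N}q,\qquad\gamma_+=\max_{\mathcal N}q.\tag{4}$$

## 4 AN EXACT CRITERION FOR GLOBAL DOMINANCE

**Standing Assumptions.** We keep smoothness and the PL inequality, and add a nondegeneracy condition at a single point.

**Assumption 1 (Smoothness).** *There are $2\le n<\infty$ prompts, each of positive probability. Each $J_x$ is $C^3$ on an open subset of $\mathbb R^d$. For some $r_0<J^*$, the superlevel set $\Theta=\{J\ge r_0\}$ is compact. Flows start in $\Theta$ with $\Delta>0$.*

**Assumption 2 (PL Inequality).** *For some $\nu>0$, $W\ge2\nu\Delta$ on $\Theta$.*

**Definition 1 (Generic Maximizer).** *A maximizer is generic if:*

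- *(G1) $\operatorname{rank}A\ge2$, and $\lambda_1$ is simple, with unit eigenvector $e_1$;*
- *(G2) the numbers $\langle b_x,e_1\rangle$ are distinct, and no $b_x$ is a multiple of $e_1$;*
- *(G3) the $b_x$ span a space of dimension $\min\{\operatorname{rank}A,\,n-1\}$.*

**Interpretation.** Condition (G1) concerns only the spectrum of the population Hessian. Given (G1), the other two conditions exclude only coincidences. Indeed, adding $\langle\xi_x,\theta\rangle$ to $J_x$, with $\mathbb E_{d_0}\xi_x=0$, leaves $J$ and the vanilla flow unchanged. At a given maximizer, (G2)–(G3) fail only on a proper algebraic subset of these perturbations. None of the conditions prescribes a direction for the orthogonal motion.

**One Sign Decides Dominance.** Let $k(\theta)$ be the tangent of the angle between $\Pi g(\theta)$ and the line $\mathbb Re_1$. A *valley* of $\theta^*$ is an open set

$$U=\{\theta:\ \Delta(\theta)>0,\ |\theta-\theta^*|<r,\ k(\theta)<\epsilon\}$$

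with $\epsilon,r>0$ small.

**Theorem 1 (Global Dominance from One Sign).** *Suppose Assumptions 1–2 hold. Outside a Lebesgue-null set of starts, a vanilla trajectory whose limit is a generic maximizer enters each valley of that maximizer and eventually stays there.*

*For each generic maximizer and each sufficiently small $t_1>0$, there are a valley $U$ and a constant $c>0$ such that the winner is unique on $U$ and the following holds whenever both flows start at $\theta_0\in U$.*

*(a) If $S(\theta_0)\ge0$, then*

$$J^*-J(\theta^{(i)}_t)\le e^{-c\min\{t^3,\,t\}}\big(J^*-J(\theta^{(e)}_t)\big)\qquad\text{for all }t\ge0.\tag{5}$$

*(b) If $S(\theta_0)<0$, there is $t_*\in(0,t_1)$ such that vanilla is strictly ahead on $(0,t_*)$ and normalized greedy is strictly ahead on $(t_*,\infty)$. The inequality in (5) holds for $t\ge t_1$.*

*Each strict sign occurs on a nonempty open subset of $U$.*

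The hypotheses of Anonymous [2026] imply $S(\theta_0)>0$. Within $U$, their structural assumptions are therefore needed only through this one consequence.

The proof, in App. D.1, treats two time scales. At short times, the logarithm of the gap ratio has a positive third derivative, while its initial second derivative has the sign of $S(\theta_0)$. At long times, the almost monotone quantity $H^2/\Delta$ keeps the greedy gradient direction near $\mathcal N$ on average, and $\mathcal N$ excludes $\pm e_1$.

**Arbitrary Initializations.** Part (b) shows that some initial transient is unavoidable once the sign condition is dropped. With a unique maximizer, nothing else is lost.

**Theorem 2 (Acceleration from Almost Every Start).** *Suppose Assumptions 1–2 hold and the maximizer is unique and generic. Then $\gamma_->\lambda_1$, and every normalized greedy trajectory satisfies*

$$\gamma_-\le\liminf_{t\to\infty}\frac{-\log\Delta(\theta^{(i)}_t)}{2t}\le\limsup_{t\to\infty}\frac{-\log\Delta(\theta^{(i)}_t)}{2t}\le\gamma_+.$$

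*For almost every $\theta_0\in\Theta$, the corresponding vanilla limit equals $\lambda_1$. For these starts and every $1\le\alpha<\gamma_-/\lambda_1$,*

$$J(\theta^{(i)}_t)>J(\theta^{(e)}_{\alpha t})\qquad\text{for all sufficiently large }t.$$

The proof is in App. D.2. App. B gives an example with condition number $\varkappa$ in which $\gamma_-=\gamma_+=\frac{1+\varkappa}2\lambda_1$.

## 5 THE SOURCE OF ORTHOGONAL STEERING IN HIGH DIMENSION

**A Model with No Built-In Coupling.** To study the early trajectory as well, consider

$$J_x(\theta)=-\tfrac12\langle\theta,A\theta\rangle+\sigma\langle\Sigma^{1/2}x,\theta\rangle,\qquad x\text{ uniform on the unit sphere of }\mathbb R^d.\tag{6}$$

The covariance of the prompt gradients is proportional to $\Sigma$. The scale $\sigma$ controls the improvement ratio, since $\rho=1+\sigma|\Sigma^{1/2}g|/W$.

**Assumption 3 (Random Orientation).** *The deterministic symmetric matrices $A=A_d$ and $D_d$ have spectra in a fixed compact subset of $(0,\infty)$, with limiting empirical laws $\mu_A$ and $\mu_D$. The law $\mu_D$ is not a point mass. The law $\mu_A$ has no atom at $\lambda_-=\min\operatorname{supp}\mu_A$, and $A_d\succeq\lambda_-I$. We take $\Sigma=OD_dO^\top$ with $O$ Haar orthogonal. The vector $A^{1/2}\theta_0$ is uniform on the unit sphere and independent of $O$.*

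**Theorem 3 (Dominance from a Random Start).** *In model (6), under Assumption 3, there are $\sigma_0,c>0$, independent of $d$, with the following property. For every $t_0>0$, with probability tending to one as $d\to\infty$,*

$$J(\theta^{(i)}_t)\ge J\big(\theta^{(e)}_{(1+c\min\{t,1\}^3)\,t}\big)>J(\theta^{(e)}_t)\qquad\text{for all }t\ge t_0\text{ and }\sigma\ge\sigma_0.$$

App. E compares the greedy orbit with the orbit of a fixed, randomly oriented preconditioner. In the limit, the pair $(\Delta,W)$ on the latter orbit is an *average of vanilla pairs taken at random times*. Along the vanilla orbit, $W$ is a strictly convex function of $\Delta$. Jensen's inequality therefore gives a larger $W$ at the same objective level. Orientation matters: if $\Sigma=A$, the ordering is reversed at every positive time (App. B).

**The Raw Greedy Flow.** The time change of Anonymous [2026] transfers our guarantees (App. D.2).

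**Corollary 4 (Raw Greedy).** *Every lower bound on $J(\theta_t^{(i)})$ in Thms. 1–3 also holds for $J(\theta_t^{(g)})$.*

## 6 CONCLUSIONS, DISCUSSIONS, AND LIMITATIONS

**Conclusion.** Greedy dominance does not require an assumed coupling between a prompt's projection and its orthogonal effect. Near a generic maximizer, it arises because vanilla flow selects the slowest direction. In the high-dimensional model, it arises from averaging over a convex curve.

**Scope.** Thm. 1 starts in a valley, for example at a late checkpoint of a vanilla run. Thm. 2 does not bound the length of the transient. Thm. 3 concerns a quadratic model, and we have not settled it for small $\sigma$. For a general objective, a distant start, and a short horizon, the conditional theorem of Anonymous [2026] is therefore not subsumed. We do not treat sampled rollouts or finite step sizes, and we have not tested which mechanism operates in language models.

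## A OTHER RELATED WORK

**Gradient-Based Selection.** Yang et al. [2026] select RL problems by gradient alignment. Fan et al. [2026] compute the one-step gain of selection under a Gaussian model, which is the first-order advantage that normalization removes. Chen et al. [2026] select examples to reduce gradient estimation error. Our baseline already uses the exact gradient.

**Motion Along Level Sets.** Teleportation explicitly maximizes $W$ at a given level [Mishkin et al., 2024]. For linear skew-symmetric drifts, Hwang et al. [1993] showed that the pure gradient drift is the slowest choice, and Lelièvre et al. [2013] constructed optimal perturbations. We borrow this viewpoint. Here the drift is nonlinear, can be discontinuous, and is dictated by the prompts.

**Proof Ideas.** Lemma 2 uses a perturbed dual form of the Rayleigh-quotient monotonicity of Hynd & Lindgren [2017] and Bungert & Burger [2021]. That tied scores can produce a least-squares direction is familiar from Efron et al. [2004]. Lemma 3 adapts the classical Lyapunov–Perron argument. App. E combines the subordination theorem of Biane [1998] with the standard Laplace formula for inverse subordinators. Kuznetsov [2018] gives a different link between free convolution and classical subordinators. Comparing $W$ at equal levels comes from Anonymous [2026].

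## B TWO ANALYTICAL EXAMPLES

**A Speedup of Half the Condition Number.** Take $A=\operatorname{diag}(1,\varkappa)$ with $\varkappa>1$, and let $v=(1,\varkappa^{-1/2})$. Consider two equally likely prompts $J_\pm=-\frac12\langle\theta,A\theta\rangle\pm\langle v,\theta\rangle$. The maximizer is generic and $K=[-v,v]$. The set $\mathcal N$ consists of the unit vectors orthogonal to $v$ or parallel to $Av$. These are proportional to $(-\varkappa^{-1/2},1)$ or $(1,\varkappa^{1/2})$, and $q=(1+\varkappa)/2$ at each. By Thm. 2, every normalized greedy trajectory has exactly this exponent, while almost every vanilla trajectory has exponent $1$.

**Aligned Prompts Reverse the Ordering.** In (6), take $\Sigma=A$ and write $y=A^{1/2}\theta$ in an eigenbasis. By (12) below, points on the greedy orbit have coordinates $y_j(0)e^{-\alpha\lambda_j-\beta\lambda_j^2}$, with $\beta>0$ after the start. Vanilla points have coordinates $y_j(0)e^{-t\lambda_j}$.

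At equal levels, the differences $\delta_j=(y_j^{(i)})^2-(y_j^{(e)})^2$ sum to zero. Whenever $y_j(0)\ne0$, $\delta_j$ has the sign of $\bar\lambda-\lambda_j$, where $\bar\lambda=(t-\alpha)/\beta$. Unless $y(0)$ is an eigenvector, it follows that

$$W^{(i)}-W^{(e)}=\sum_j(\lambda_j-\bar\lambda)\delta_j<0.$$

Vanilla therefore reaches every subsequent level strictly earlier.

## C PROOFS: BASE PROPERTIES OF THE FLOWS

Constants $c,C>0$ may change between lines. In this appendix, $o(1)$ is uniform as $\theta\to\theta^*$ with $\Delta(\theta)>0$.

**Local Structure.** We use the following theorem of Rebjock & Boumal [2024]. If a $C^2$ function satisfies a PL inequality near an optimizer, then the nearby optimizers form a $C^1$ submanifold whose tangent spaces are the kernels of the Hessian.

Consequently, $A_p=-\nabla^2J(p)$ has locally constant rank on the set of maximizers. If $p$ is a maximizer nearest to $\theta$, then $\theta-p$ lies in the range of $A_p$. Taylor expansion gives

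$$g=-A_p(\theta-p)+O(|\theta-p|^2),\qquad2\Delta=\langle\theta-p,A_p(\theta-p)\rangle+O(|\theta-p|^3).$$

With $u=\Pi g/|\Pi g|$, we obtain

$$g/|g|=u+o(1),\qquad Q=q(u)+o(1).\tag{7}$$

By compactness, $Q$ is bounded on $\Theta\cap\{\Delta>0\}$.

**Existence.** Where $g\ne0$, the right sides of (2) are upper semicontinuous with nonempty compact convex values. Such inclusions have local solutions [Aubin & Cellina, 1984, Ch. 2]. Vanilla and normalized greedy solutions remain in $\Theta$ and, by (3), keep $\Delta>0$. They therefore extend to all times. Along both, Assumption 2 gives $\frac d{dt}\sqrt\Delta\le-\sqrt{\nu/2}\,|g|$, so

$$\int_0^\infty|g|\,dt\le\sqrt{2\Delta(\theta_0)/\nu}.\tag{8}$$

In particular, every vanilla trajectory converges to a maximizer.

**The Top Score.** Along normalized greedy, $\theta_t$ and $H(\theta_t)$ are locally Lipschitz. Fix a time at which both are differentiable and (2) holds. For every current winner $x$, the nonnegative function $H-\langle\nabla J_x,g\rangle$ vanishes at this time, so its time derivative vanishes too. Thus

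$$\dot H=\langle\nabla J_x,\nabla^2J\,\dot\theta\rangle+\langle g,\nabla^2J_x\,\dot\theta\rangle.$$

Averaging with the weights that represent $b$ gives, almost everywhere,

$$\dot H=\frac WH\Big(\langle b,\nabla^2J\,b\rangle+O(|g||b|)\Big).\tag{9}$$

From now on, $\theta^*$ is generic.

**Lemma 1 (Stability).** *Given a neighborhood of $\theta^*$, all vanilla and normalized greedy trajectories starting sufficiently close to $\theta^*$ remain in it.*

*Proof.* It suffices to show that the path length before leaving a small fixed ball tends to zero as $\theta_0\to\theta^*$. For vanilla, this is (8). For normalized greedy, (G3) leaves two cases.

If the $b_x$ span $\mathcal R$, then $h\ge c$ on its unit sphere, because the $b_x$ have mean zero under positive weights. By (7), $H\ge c|g|$ near $\theta^*$. Hence $|\dot\theta|\le C|g|$, and (8) applies.

Otherwise, the $b_x$ span a space of dimension $n-1$. The space $E(\theta)=\operatorname{span}\{\nabla J_x-g\}$ always has dimension at most $n-1$. It therefore varies continuously near $\theta^*$, and $\Pi$ is injective on $E(\theta^*)$. So $\langle\xi,A\xi\rangle\ge c|\xi|^2$ for $\xi\in E(\theta)$ and $\theta$ near $\theta^*$. Since $b-g\in E(\theta)$, Young's inequality and (9) give

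$$\dot H\le\frac WH\big(-c|b|^2+CW\big).$$

Using $H\ge W$ and $|b|\ge H/|g|\ge\sqrt H$, we obtain

$$\frac d{dt}\,2\sqrt H\le-c|\dot\theta|+C|g|.$$

By (8), the path length is at most $C\big(\sqrt{H(\theta_0)}+\sqrt{\Delta(\theta_0)}\big)$, which tends to zero. ∎

**Lemma 2 (The Greedy Exponent).** *The set $\mathcal N$ is nonempty and compact, and $\gamma_->\lambda_1$. For each $\eta>0$, there are a neighborhood $V$ of $\theta^*$ and a constant $C_\eta$ such that every normalized greedy trajectory contained in $V$ satisfies*

$$(\gamma_--\eta)t-C_\eta\le\int_0^tQ\,ds\le(\gamma_++\eta)t+C_\eta\qquad(t\ge0).$$

*Proof.* The quantity $Z=H^2/(2\Delta)=Q\langle b,g/|g|\rangle^2$ is nonnegative and bounded. By (9) and (7),

$$\dot Z=2Q\big(\langle b,\nabla^2J\,b\rangle+Z+O(|g|)\big)=-2Q\big(\langle b,Ab\rangle-q(u)\langle b,u\rangle^2\big)+o(1).$$

Completing the square gives

$$\langle b,Ab\rangle-q(u)\langle b,u\rangle^2=\langle\xi,A\xi\rangle,\qquad\xi=\Pi b-\langle b,u\rangle q(u)A^+u\in\mathcal R.$$

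Let $\delta(u)=\operatorname{dist}(h(u)q(u)A^+u,K)$. This function is continuous, and its zero set is $\mathcal N$. We have $\operatorname{dist}(\Pi b,K)=o(1)$ and $\langle b,u\rangle=h(u)+o(1)$, so $|\xi|\ge\delta(u)-o(1)$. Since $q\ge\lambda_1$, it follows that $\dot Z\le-2\lambda_1^2\delta(u)^2+o(1)$. Hence

$$\int_0^t\delta(u_s)^2\,ds\le C+\eta_Vt,\tag{10}$$

where $\eta_V\to0$ as $V$ shrinks. By Lemma 1, every $V$ contains a trajectory. So $\min\delta=0$, and $\mathcal N$ is nonempty.

By compactness, there is $M$ such that

$$\gamma_--\eta/2-M\delta^2\le q\le\gamma_++\eta/2+M\delta^2$$

on the unit sphere of $\mathcal R$. Choose $V$ so that $M\eta_V$ and the error in (7) are each at most $\eta/4$. Integrating and using (10) gives the stated bounds.

Finally, $q(u)=\lambda_1$ only at $u=\pm e_1$. If such a $u$ belonged to $\mathcal N$, then $h(u)u$ would lie in $K$ and maximize $\langle\cdot,u\rangle$ there. By (G2), the unique such maximizer is some $b_x$, which is not a multiple of $e_1$. Thus $\gamma_->\lambda_1$. ∎

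**Lemma 3 (Vanilla Follows the Valley).** *(a) For each $\epsilon\in(0,1]$, a vanilla trajectory that starts sufficiently near $\theta^*$ with $k\le\epsilon$ keeps $k\le\epsilon$ forever. (b) Outside a null set of starts, a vanilla trajectory with a generic limit satisfies $k\to0$, where $k$ is defined at that limit.*

*Proof.* Let $w=\Pi g$. Since $\dot g=\nabla^2J\,g$, (7) gives $|\dot w+Aw|\le\eta|w|$, where $\eta$ is arbitrarily small near $\theta^*$. Split $w=w_1+w_2$ along and orthogonal to $e_1$. Then

$$\tfrac d{dt}|w_1|\ge-\lambda_1|w_1|-\eta|w|,\qquad\tfrac d{dt}|w_2|\le-\lambda_2|w_2|+\eta|w|.\tag{11}$$

Hence $k=|w_2|/|w_1|$ satisfies $\dot k\le-(\lambda_2-\lambda_1)k+\eta(1+k)^2$. Together with Lemma 1, this proves (a).

Now consider a trajectory converging to $\theta^*$. If $k\le1$ at arbitrarily late times, the same inequality gives $k\to0$. Otherwise, (11) gives $g_t=O(e^{-\mu t})$ for every $\mu<\lambda_2$. We show that the second alternative is exceptional.

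Fix $\mu=(\lambda_1+\lambda_2)/2$ and a small $\eta$. Choose a ball $B$ about $\theta^*$ whose trajectories stay in a ball on which (11) holds and $\|\nabla^2J+A\|\le\eta$. Let $X\subset B$ be the Borel set of starts with $g_t=O(e^{-\mu t})$.

A nonstationary trajectory from $X$ has $k>1$ throughout. Otherwise, (a) and (11) would give $|w_1|\ge ce^{-(\lambda_1+2\eta)t}$ at late times. By (11), all trajectories from $X$ therefore satisfy $|g_t|\le C|g_0|e^{-(\lambda_2-2\eta)t}$.

Suppose that two starts in $X$ differ by $z\in\mathbb Re_1$. Their trajectories differ by at most $e^{\eta t}|z|$, since $\nabla^2J\preceq\eta I$. The Hessian is Lipschitz, so for small $B$ the difference $y_t$ of their gradients obeys

$$\dot y=-Ay+f,\qquad|f_t|\le\eta|y_t|+\eta|z|e^{-\mu t},\qquad|y_0+\lambda_1z|\le\eta|z|.$$

Let $N=\sup_te^{\mu t}|y_t|<\infty$, and let $P$ project onto $\ker A\oplus\mathbb Re_1$. Since $e^{tA}Py_t\to0$, variation of constants gives

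$$y_t=e^{-tA}(I-P)y_0+\int_0^te^{-(t-s)A}(I-P)f_s\,ds-\int_t^\infty e^{(s-t)A}Pf_s\,ds.$$

It follows that $N\le C\eta(N+|z|)$, with $C$ depending only on $\lambda_2-\lambda_1$. But $N\ge|y_0|\ge(\lambda_1-\eta)|z|$. For small $\eta$, this forces $z=0$. Every line parallel to $e_1$ thus meets $X$ at most once, and $X$ is null by Fubini's theorem.

Shrink $B$ so that the second positive eigenvalue exceeds $\mu$ at every maximizer in $B$. Countably many such balls cover the generic maximizers. An exceptional trajectory lies in one of the corresponding sets $X$ at some integer time. The flow maps are $C^1$ local diffeomorphisms, so the exceptional starts form a null set. ∎

## D PROOFS: GLOBAL DOMINANCE

### D.1 Starts in a Valley

The first assertion of Thm. 1 is Lemma 3(b). For the rest, define

$$G(t)=\log\frac{\Delta(\theta^{(e)}_t)}{\Delta(\theta^{(i)}_t)}=2\int_0^t\big(Q(\theta_s^{(i)})-Q(\theta_s^{(e)})\big)\,ds.$$

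**Rescaling.** Let $p$ be a maximizer nearest to $\theta_0$. Put $\ell=|\theta_0-p|$ and $z=(\theta-p)/\ell$. As the valley parameters $\epsilon,r$ tend to zero, $z_0$ approaches $\{\pm e_1\}$ uniformly. We treat $z_0\to-e_1$; the other case follows by changing the sign of $e_1$. On bounded sets,

$$\tilde J(z):=\frac{J(p+\ell z)-J^*}{\ell^2}\to-\tfrac12\langle z,Az\rangle\ \text{ in }C^3,\qquad\nabla J_x(p+\ell z)\to\nabla J_x(\theta^*)\ \text{ in }C^2.$$

By (G2), on a fixed small ball about $-e_1$, the winner is eventually the single prompt $x$ that maximizes $\langle b_x,e_1\rangle$. This maximum is positive, because the scores are distinct and have mean zero. On that ball, the rescaled vector fields are

$$\nabla\tilde J\qquad\text{and}\qquad\frac{|\nabla\tilde J|^2}{\langle\nabla J_x,\nabla\tilde J\rangle}\nabla J_x,$$

and $Q=-|\nabla\tilde J|^2/(2\tilde J)$. All three converge in $C^2$. Hence $G$ converges in $C^3$ on a fixed short time interval, uniformly over these starts.

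**Short Times.** In the limit system, vanilla stays on $\mathbb Re_1$ and has $Q\equiv\lambda_1$. Normalized greedy has $z_t=-e_1+tv+O(t^2)$, where $v=\lambda_1\nabla J_x(\theta^*)/\langle b_x,e_1\rangle$. Along it,

$$Q-\lambda_1=\frac{\langle z_t,A(A-\lambda_1I)z_t\rangle}{\langle z_t,Az_t\rangle}=\beta t^2+O(t^3),\qquad\beta=\frac{\langle v,A(A-\lambda_1I)v\rangle}{\lambda_1}.$$

Here $\beta>0$, because $\Pi v$ is not a multiple of $e_1$. The limit therefore has $G''(0)=0$ and $G'''(0)=4\beta$. For each small $t_1$, every sufficiently small valley consequently satisfies

$$G'''\ge\beta\ \text{ on }[0,t_1],\qquad|G''(0)|\le\beta t_1/6.$$

The two initial velocities differ by $\nabla J_{x^*,\perp}/\rho$, which is orthogonal to $g$. So, exactly,

$$G(0)=G'(0)=0,\qquad G''(0)=\frac{S(\theta_0)}{\rho(\theta_0)\Delta(\theta_0)}.$$

For either sign, Taylor's formula gives $G(t_1)\ge a:=\beta t_1^3/12$. If $S(\theta_0)\ge0$, it gives $G(t)\ge\beta t^3/6$ on $[0,t_1]$. If $S(\theta_0)<0$, then $G'$ is strictly convex and initially negative. In that case $G$ is initially negative and has exactly one zero in $(0,t_1)$.

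**Long Times.** Put $\kappa=(\gamma_--\lambda_1)/2$. Lemmas 1–2 give a constant $C_0$ such that

$$\int_0^tQ(\theta^{(i)}_s)\,ds\ge(\lambda_1+3\kappa/2)t-C_0$$

for all starts near $\theta^*$. Set $t_2=\max\{t_1,2C_0/\kappa\}$ and $\eta=\min\{\kappa/2,\,a/(8t_2)\}$. Shrink $\epsilon$, and then $r$, so that (7) and Lemmas 1 and 3(a) give

$$Q(\theta_t^{(e)})\le\lambda_1+\eta,\qquad Q(\theta_t^{(i)})\ge\lambda_1-\eta\qquad(t\ge0).$$

On $[t_1,t_2]$, we obtain $G(t)\ge a-4\eta t_2\ge a/2$. For $t\ge t_2$, we obtain $G(t)\ge2\kappa t-2C_0\ge\kappa t$. With the short-time bounds, this proves (a) and (b).

**Both Signs Occur.** For unit $u\in\mathcal R$ near $e_1$, take $\theta=\theta^*-\ell A^+u$ and let $\ell\downarrow0$. These points eventually lie in $U$, and

$$\frac S{|g|}\to-2\big\langle(A-\lambda_1I)u,\ b_x-\langle b_x,u\rangle u\big\rangle.$$

Choose $u$ proportional to $e_1+s(A-\lambda_1I)b_x$. The limit is then $-2s|(A-\lambda_1I)b_x|^2+O(s^2)$, which takes both signs. Since $S$ is continuous on $U$, Thm. 1 follows. ∎

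### D.2 Arbitrary Starts and the Raw Flow

**Proof of Theorem 2.** By (3) and Assumption 2, $\Delta\to0$ along both flows. Compactness and uniqueness give $\theta_t\to\theta^*$. Apply Lemma 2 from a sufficiently late time, use (3), and let $\eta\to0$ to obtain the greedy bounds. For almost every start, Lemma 3(b) and (7) give $Q(\theta^{(e)}_t)\to\lambda_1$. Comparing exponents proves the last claim. ∎

**Proof of Corollary 4.** Until it reaches $J^*$, a raw greedy trajectory equals $\theta^{(i)}_{s(t)}$ for some normalized greedy trajectory, where $s(t)=\int_0^t\rho(\theta^{(g)}_r)\,dr\ge t$. Since $J$ is nondecreasing along that trajectory, $J(\theta_t^{(g)})\ge J(\theta_t^{(i)})$. After it reaches $J^*$, the inequality is immediate. ∎

## E PROOFS: DOMINANCE IN HIGH DIMENSION

Constants here are independent of $d$ and of $\sigma\ge1$. "With high probability" means with probability tending to one as $d\to\infty$.

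### E.1 Reduction to a Comparison at Equal Levels

Put $y=A^{1/2}\theta$ and $M=A^{1/2}\Sigma A^{1/2}$. Then $2\Delta=|y|^2$ and $W=\langle y,Ay\rangle$. The winner's gradient is $g+\sigma\Sigma g/|\Sigma^{1/2}g|$. The greedy orbit can therefore be parameterized by

$$\frac{dy}{ds}=-\tfrac12(M+\varepsilon_sA)y,\qquad\varepsilon_s=\frac{|M^{1/2}y_s|}\sigma.\tag{12}$$

The normalized clock satisfies $ds/dt=2W/\langle y,(M+\varepsilon_sA)y\rangle$. The spectral bounds give

$$e^{-Cs}\le|y_s|^2\le e^{-cs},\qquad\varepsilon_s+|\varepsilon_s'|\le\frac C\sigma e^{-cs},\qquad c\le\frac{ds}{dt}\le C.\tag{13}$$

We take $\sigma_0$ large enough that $\varepsilon_s\le1$.

For vanilla, $2\Delta(\theta^{(e)}_t)=F_d(2t)$, where $F_d(x)=\langle y_0,e^{-xA}y_0\rangle$. Define $\Phi_d$ by $\Phi_d(F_d(x))=-F_d'(x)$. Then $\Phi_d(r)$ is the vanilla value of $W$ at the level $2\Delta=r$. Define $\Phi$ in the same way from $F(x)=\int e^{-x\lambda}\mu_A(d\lambda)$, for $x\in\mathbb R$.

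The derivative $\Phi'(F(x))=-F''(x)/F'(x)$ is the mean of the law proportional to $\lambda e^{-x\lambda}\mu_A(d\lambda)$. Its derivative in $x$ is minus the variance of that law, which is nonzero. Since $F'<0$, the function $\Phi$ is smooth and Lipschitz, with $\Phi''>0$. Likewise, $\Phi_d$ is convex and uniformly Lipschitz. Both vanish at $0$, and $\Phi(r)/r\to\lambda_-$ as $r\downarrow0$.

### E.2 The Random Time Change

Let $\mathsf a,\mathsf b$ be free positive elements with laws $\mu_A,\mu_D$ in a von Neumann algebra with a faithful normal tracial state $\tau$. For $\varepsilon\in[0,1]$, put $\mathsf m=\mathsf a^{1/2}(\mathsf b+\varepsilon)\mathsf a^{1/2}$ and $\bar b=\tau(\mathsf b)+\varepsilon$. We use three published results.

- **Asymptotic freeness** [Collins & Śniady, 2006]. Normalized traces of polynomials in $A^{1/2},\Sigma$ converge in probability to the corresponding traces in $\mathsf a^{1/2},\mathsf b$.
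- **Subordination** [Biane, 1998, Thm. 3.6]. There is an analytic $\omega$ on $\mathbb C\setminus[0,\infty)$ with $\omega(\bar z)=\overline{\omega(z)}$ that maps the upper half-plane to itself and satisfies $\arg\omega(z)\ge\arg z$ there. The conditional expectation of $(1-z\mathsf m)^{-1}$ onto the algebra generated by $\mathsf a$ is $(1-\omega(z)\mathsf a)^{-1}$.
- **Complete Bernstein functions** [Schilling et al., 2012, Thm. 6.2]. Suppose $\phi\ge0$ on $(0,\infty)$ and $\phi(0+)=0$. If $\phi$ extends analytically to $\mathbb C\setminus(-\infty,0]$ and preserves the upper half-plane, then $\phi(p)=\alpha p+\int_0^\infty(1-e^{-px})\pi(x)\,dx$, with $\alpha\ge0$ and $\pi$ completely monotone.

**Lemma 4 (The Jensen Gain).** *For each $s_1>0$, there is $c_1>0$ such that*

$$\Gamma(s,\varepsilon):=\tau(\mathsf ae^{-s\mathsf m})-\Phi\big(\tau(e^{-s\mathsf m})\big)\ge c_1s^3\qquad\text{on }[0,s_1]\times[0,1].$$

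*Moreover, for $\varepsilon=0$, the bottom $m_-$ of the spectrum of $\mathsf m$ satisfies $m_-<\lambda_-\tau(\mathsf b)$.*

*Proof.* For $z<0$, the argument inequality and $\tau((1-z\mathsf m)^{-1})<1$ give $\omega(z)<0$. Hence $\phi(p)=-1/\omega(-1/p)$ is positive on $(0,\infty)$, and it preserves the upper half-plane. Subordination gives

$$\tau\big(\mathsf a^jp(p+\mathsf m)^{-1}\big)=\tau\big(\mathsf a^j\phi(p)(\phi(p)+\mathsf a)^{-1}\big),\qquad j=0,1.\tag{14}$$

Since $\mathsf m$ is invertible, the case $j=0$ shows that $\phi(0+)=0$.

Freeness gives $\tau(\mathsf m)=\tau(\mathsf a)\bar b$ and $\tau(\mathsf m^2)=\tau(\mathsf a^2)\bar b^2+\tau(\mathsf a)^2\operatorname{Var}(\mathsf b)$. The map $w\mapsto\tau((1-w\mathsf a)^{-1})$ is strictly increasing on $(-\infty,0]$ and analytically invertible near zero. Inverting it yields

$$\omega(z)=\bar bz+\tau(\mathsf a)\operatorname{Var}(\mathsf b)z^2+O(z^3)\qquad(z\uparrow0).$$

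Therefore, as $p\to\infty$,

$$\phi(p)=p/\bar b+\pi_0+o(1),\qquad\pi_0=\tau(\mathsf a)\operatorname{Var}(\mathsf b)/\bar b^2>0.$$

In the representation of $\phi$, we thus have $\alpha=1/\bar b$ and $\int\pi=\pi_0$. Being completely monotone and nonzero, $\pi$ is positive everywhere.

Let $Y_x$ be $x/\bar b$ plus a compound Poisson process with jump intensity $\pi$, so that $\mathbb Ee^{-pY_x}=e^{-x\phi(p)}$. Its inverse $L_s=\inf\{x:Y_x>s\}$ is continuous and lies in $[0,\bar bs]$. If $T$ is an independent exponential variable of rate $p$, then

$$\mathbb P(L_T>x)=\mathbb P(Y_x<T)=e^{-x\phi(p)}.$$

Hence $\int_0^\infty pe^{-ps}\,\mathbb Ee^{-\lambda L_s}\,ds=\phi(p)/(\phi(p)+\lambda)$. By (14) and uniqueness of Laplace transforms,

$$\tau(e^{-s\mathsf m})=\mathbb EF(L_s),\qquad\tau(\mathsf ae^{-s\mathsf m})=\mathbb E\,\Phi(F(L_s)).\tag{15}$$

So $\Gamma$ is a Jensen gap. On the relevant compact ranges, $\Phi''$ and $|F'|$ are bounded above and away from zero. Thus $\Gamma$ is comparable to $\operatorname{Var}(L_s)$.

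Fix $\varepsilon$ and let $0<s\le s_1$. With probability $e^{-\pi_0\bar bs}$, there is no jump before time $\bar bs$, and then $L_s=\bar bs$. With probability at least $cs$, a jump larger than $s_1$ occurs before time $\bar bs/2$, and then $L_s\le\bar bs/2$. Consequently, $\operatorname{Var}(L_s)$ is bounded above and below by positive multiples of $s^3$. Since $\Gamma$ is jointly smooth in $(s,\varepsilon)$, the ratio $\Gamma/s^3$ extends continuously and positively to $[0,s_1]\times[0,1]$. Compactness gives $c_1$.

For $\varepsilon=0$, the law of large numbers and bounded convergence give $\mathbb EL_s/s\to1/\mathbb EY_1<\tau(\mathsf b)$. By (15) and convexity of $F$, we have $\tau(e^{-s\mathsf m})\ge F(\mathbb EL_s)$. Comparing exponential rates gives $m_-\le\lambda_-/\mathbb EY_1<\lambda_-\tau(\mathsf b)$. ∎

### E.3 Proof of Theorem 3

**Bounded Times.** Fix $s_1$. For a matrix $X$ independent of $y_0$, the quadratic form $\langle y_0,Xy_0\rangle$ has conditional mean $\operatorname{tr}X/d$ and conditional variance $O(\|X\|^2/d)$. Put $\hat y=e^{-s(M+\varepsilon A)/2}y_0$. Expanding the exponentials and using asymptotic freeness gives

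$$|\hat y|^2\to\tau(e^{-s\mathsf m}),\quad\langle\hat y,A\hat y\rangle\to\tau(\mathsf ae^{-s\mathsf m}),\quad\langle\hat y,(M+\varepsilon A)\hat y\rangle\to\tau(\mathsf me^{-s\mathsf m})\tag{16}$$

in probability, uniformly on $[0,s_1]\times[0,1]$. Similarly, $F_d\to F$ and $F_d'\to F'$, uniformly on $[0,\infty)$ because of their exponential decay. The uniform Lipschitz bound then gives $\Phi_d\to\Phi$ uniformly on $[0,1]$.

For $0<s\le s_1$, choose $\varepsilon=s^{-1}\int_0^s\varepsilon_r\,dr$. Variation of constants gives

$$y_s-\hat y=-\tfrac12\int_0^s(\varepsilon_r-\varepsilon)\,e^{-(s-r)(M+\varepsilon A)/2}Ay_r\,dr.$$

The scalar factor has integral zero and, by (13), magnitude at most $Cs/\sigma$. The vector factor is $C$-Lipschitz in $r$. Therefore $|y_s-\hat y|\le Cs^3/\sigma$. By Lemma 4, if $\sigma_0$ is large enough in terms of $s_1$, then

$$W(y_s)-\Phi_d(|y_s|^2)\ge\tfrac12c_1s^3-\zeta_d\qquad(s\le s_1),\tag{17}$$

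where $\zeta_d\to0$ in probability and $\zeta_d$ does not depend on $\sigma$.

**A Barrier Around the Slow Directions.** Put $\delta=(\lambda_-\tau(\mathsf b)-m_-)/5>0$. We claim that there is $\eta>0$ such that, with high probability, every unit vector $y$ satisfies

$$\langle y,Ay\rangle\le\lambda_-+2\eta\quad\Longrightarrow\quad\langle y,My\rangle\ge m_-+4\delta.\tag{18}$$

Let $V$ be the spectral subspace of $A$ for eigenvalues at most $\lambda_-+\sqrt\eta$. Under the hypothesis of (18), the component of $y$ outside $V$ has squared norm at most $2\sqrt\eta$. So $A^{1/2}y$ is within $C\eta^{1/4}$ of $\sqrt{\lambda_-}\,z$ for some unit $z\in V$.

For each fixed unit $z$, concentration on the sphere gives

$$\mathbb P\big(|\langle z,\Sigma z\rangle-\operatorname{tr}\Sigma/d|>\delta/(8\lambda_-)\big)\le2e^{-c\delta^2d}.$$

Since $\mu_A$ has no atom at $\lambda_-$, the quantity $\limsup_d\dim V/d$ tends to zero with $\eta$. For small $\eta$, a union bound therefore applies to a $1/4$-net of the unit sphere of $V$ with at most $9^{\dim V}$ points. Passing from the net to the sphere costs a factor of two. With high probability, then, $\lambda_-\langle z,\Sigma z\rangle\ge\lambda_-\tau(\mathsf b)-\delta/2$ for all unit $z\in V$. Taking $C\eta^{1/4}\le\delta/2$ proves (18).

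**Unbounded Times.** Let $R_s=\langle y_s,My_s\rangle/|y_s|^2$. By (12) and Cauchy–Schwarz,

$$R_s'\le-\Big(\frac{|My_s|^2}{|y_s|^2}-R_s^2\Big)+C\varepsilon_s\le C\varepsilon_s.$$

Now fix $s_1$ so large that, with $\varepsilon=0$,

$$\frac{\tau(\mathsf me^{-s_1\mathsf m})}{\tau(e^{-s_1\mathsf m})}<m_-+\delta,\qquad\frac{\Phi(r_1)}{r_1}<\lambda_-+\eta,$$

where $r_1=e^{-cs_1}$ is the upper bound on $|y_{s_1}|^2$ from (13).

By (13), $\int_0^\infty\varepsilon_s\,ds\le C/\sigma$, and hence $|y_{s_1}-e^{-s_1M/2}y_0|\le C/\sigma$. Choose $\sigma_0$ large in terms of $s_1$. By (16), with high probability, $R_{s_1}\le m_-+2\delta$ and $R_s\le m_-+3\delta$ for all $s\ge s_1$ and all $\sigma\ge\sigma_0$.

The barrier (18) now gives $W(y_s)\ge(\lambda_-+2\eta)|y_s|^2$. By convexity, $\Phi_d(r)/r$ is nondecreasing, and with high probability it is below $\lambda_-+\eta$ at $r_1$. Thus

$$\frac{W(y_s)}{\Phi_d(|y_s|^2)}\ge\frac{\lambda_-+2\eta}{\lambda_-+\eta}>1\qquad(s\ge s_1).\tag{19}$$

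**Returning to the Common Clock.** Define $\ell(t)$ by $J(\theta^{(e)}_{\ell(t)})=J(\theta^{(i)}_t)$. Then $\ell(0)=0$ and $\ell'(t)=W/\Phi_d(|y|^2)$, evaluated along normalized greedy. By (13), (17), and (19), with high probability,

$$\ell'(t)\ge1+8c\min\{t,1\}^3-C\zeta_d\qquad(t\ge0)$$

for some $c>0$. Integration gives

$$\ell(t)\ge t\big(1+2c\min\{t,1\}^3-C\zeta_d\big).$$

For fixed $t_0>0$, we have $C\zeta_d\le c\min\{t_0,1\}^3$ with high probability. Then $\ell(t)\ge(1+c\min\{t,1\}^3)t$ for all $t\ge t_0$ and all $\sigma\ge\sigma_0$, which proves Thm. 3. ∎
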